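# A note on random projections for preserving parallel transport on a manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections are known to preserve distances and path lengths on a submanifold $M\subset\mathbb R^D$. Here we ask whether they also preserve parallel transport. Let $M$ be compact and $n$-dimensional, with second fundamental form bounded by $1/\tau$ and geodesic covering number $G$ at scale $\tau/4$. For any $\ell\ge1$, we show that a random projection into $O(\ell^2\epsilon^{-2}(n+\ln G))$ dimensions changes the transport along *every* path of length at most $\ell\tau$ by at most $\epsilon$, with high probability. For $n\ge2$, $\ell\ge2\pi$ and small $\epsilon$, this order is optimal in the worst case among linear maps chosen without seeing $M$. The result does not follow from the preservation of distances, and it holds even though the curvature of the image can be arbitrarily large. We also determine how far the smoothness assumption can be relaxed. For tangent spaces with a concave modulus of continuity $\omega$, a target dimension independent of $D$ is guaranteed exactly when $\int_0^1\omega(r)^2r^{-2}\ln(e/r)\,dr$ is finite.

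## 1 Introduction

A random linear map can reduce the ambient dimension of a manifold while keeping much of its geometry. Baraniuk and Wakin [2009] and Clarkson [2008] established this for Euclidean distances, and Verma [2011] gave a direct argument for path lengths. Eftekhari and Wakin [2015] and Dirksen [2016] later sharpened these bounds.

Verma's argument carries a cover of one tangent space to nearby points by parallel transport, and shows that the transported vectors keep their lengths under projection. The projected manifold, however, has a parallel transport of its own. Do the two agree? That is, does it matter whether we transport a vector and then project it, or project it and then transport it? Transport determines geodesics and holonomy, and it is the quantity estimated by methods such as vector diffusion maps [Singer and Wu, 2012].

Transport depends on the derivatives of the metric, which distance guarantees do not control. The usual stability estimates assume that two metrics are $C^1$-close (see e.g. Huang and Stump [2026]), and applying them here calls for pointwise control of the projected second fundamental form. The closest result we know is by Eftekhari and Wakin [2017], whose lower bound on the reach after a random projection into $\mathbb R^d$ loses a factor of about $\sqrt{D/d}$. Some such loss is unavoidable. Although Verma's introduction lists curvature among the properties that survive a distance-preserving projection, we show that no target dimension depending only on $n$, $\tau$ and $G$ keeps even the Gauss curvature bounded.

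In this note we show that transport survives nevertheless. When the second fundamental form is bounded, $O(\epsilon^{-2}(n+\ln G))$ dimensions preserve transport and the exponential map at scale $\tau$, and we give a matching lower bound for transport. We then find the exact regularity of the tangent spaces that a bound independent of $D$ requires. To our knowledge, these are the first guarantees for parallel transport under random projection that do not depend on $D$.

Our key lemma (Lemma 9) compares the two transports through identities in which the projection is only ever applied to tangent vectors and their differences. These are controlled by chaining, in the manner of Verma and Dirksen, and summed by the dyadic "sewing" argument of Young [1936] and Feyel et al. [2008]. The importance of the Hölder exponent $1/2$ for transport goes back to Borisov [1958]; see De Lellis and Inauen [2020]. Our counterexamples combine oscillations in the style of Nash [1954] with the trees used to bound Gaussian processes from below [Talagrand, 2014].

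## 2 Random projections for preserving parallel transport

### 2.1 Notation and Preliminaries

Throughout, $M\subset\mathbb R^D$ is a smooth compact $n$-dimensional submanifold without boundary, possibly disconnected. Paths are piecewise smooth, $L(\gamma)$ is the length of $\gamma$, and $D_G$ is the geodesic distance. We write $T_p$ for the tangent space at $p$ and $P_p$ for the orthogonal projector onto it. The least number of closed geodesic balls of radius $\alpha$ that cover $M$ is $G(M,\alpha)$. Norms are Euclidean norms or the associated operator norms.

The second fundamental form $B_p$ is *bounded by $1/\tau$* if $\|B_p(u,u)\|\le1/\tau$ for all $p$ and all unit $u\in T_p$. By symmetry, this is the same as $\|B_p(u,v)\|\le\|u\|\|v\|/\tau$. The derivative of $P_p$ in the direction $u$ has the same norm as $B_p(u,\cdot)$, so the bound is also equivalent to $\|P_p-P_q\|\le D_G(p,q)/\tau$.

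More generally, a *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $0<\omega(1/2)\le1/2$. We say that $M$ *has tangent modulus $\omega$* if
$$\|P_p-P_q\|\le\omega(D_G(p,q))\quad\text{whenever }D_G(p,q)\le1 .$$
The case $\omega(r)=r$ is the case $\tau=1$ above. We set
$$J(\omega):=\int_0^1\frac{\omega(r)^2}{r^2}\ln\frac er\,dr .$$

A tangent field $V$ along $\gamma$ is parallel if $\dot V$ is normal to $M$, or equivalently if $\dot V=\dot PV$. For a path from $p$ to $q$, this defines the transport $\Gamma_\gamma:T_p\to T_q$. If a linear map $\Phi$ is injective on every tangent space, it induces a second metric $\langle\Phi u,\Phi v\rangle$ on $M$. We write $\widetilde\Gamma_\gamma$ and $\widetilde{\exp}_p$ for the transport and exponential map of this metric. Thus $\Phi\widetilde\Gamma_\gamma v$ is the transport of $\Phi v$ along $\Phi(\gamma)$ in the immersed manifold $\Phi(M)$.

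Finally, a *random projection* $\Phi:\mathbb R^D\to\mathbb R^d$ is either $\sqrt{D/d}$ times the orthoprojector onto a uniformly random $d$-dimensional subspace, or a matrix of independent $N(0,1/d)$ entries. In both cases, for unit $v$ and $s>0$ (see Dasgupta and Gupta [2003]),
$$\mathbf P\big[\,|\|\Phi v\|^2-1|\ge s\,\big]\le2e^{-d\min(s,s^2)/8}.\tag{1}$$
Our upper bounds use no other property of $\Phi$.

### 2.2 Main Results

**Theorem 1** *There is an absolute constant $C$ with the following property. Let the second fundamental form of $M$ be bounded by $1/\tau$, let $G=G(M,\tau/4)$, and let $0<\epsilon,\delta<1$. If*
$$d\ge\frac C{\epsilon^2}\Big(n+\ln\frac G\delta\Big),$$
*then with probability at least $1-\delta$, a random projection preserves the lengths of all tangent vectors within a factor $1\pm\epsilon$, and:*

i) *For every $\ell>0$ and every path $\gamma$ of length $\ell\tau$,* $\ \|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\le\epsilon\,\ell\sqrt{\ln(e+1/\ell)}$.

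ii) *If $\gamma$ is closed, then also* $\ \|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\le\epsilon\,\ell^2\ln(e+1/\ell)$.

iii) *For all $p\in M$ and $v\in T_p$ with $\|v\|\le\tau$,* $\ D_G(\widetilde{\exp}_pv,\exp_pv)\le\epsilon\|v\|$.

The statement about lengths is known [Dirksen, 2016]; parts (i)–(iii) are new. For $\ell\ge1$, part (i) gives error $\epsilon$ along all paths of length at most $\ell\tau$ in dimension $O(\ell^2\epsilon^{-2}(n+\ln(G/\delta)))$. The next result matches this for constant $\delta$.

**Theorem 2** *Let $n\ge2$, and let $M$ be the union of $N$ unit $n$-spheres in mutually orthogonal $(n+1)$-dimensional subspaces, so that $\tau=1$ and $N\le G\le10^{n+1}N$. Fix $d$, and let $D$ be large enough. For every distribution on $d\times D$ matrices $\Phi$, there is a rotated copy of $M$ in $\mathbb R^D$ for which the following holds with probability at least $3/4$. Either $\Phi$ annihilates a nonzero tangent vector, or for every $\ell\ge2\pi$ some closed path $\gamma$ of length at most $\ell$ has*
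$$\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\ge c\min\Big\{1,\ \ell\sqrt{(n+\ln G)/d}\Big\},$$
*where $c>0$ is an absolute constant.*

We next relax the curvature bound. Say that $\Phi$ *reverses transport* if it is injective on all tangent spaces, and there are a path $\gamma$ with $L(\gamma)\le7$ and a vector $v\ne0$ such that $\widetilde\Gamma_\gamma v$ is a negative multiple of $\Gamma_\gamma v$. In that case $\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\ge1$.

**Theorem 3** *Let $\omega$ be a modulus and $0<\epsilon,\delta<1$.*

i) *Suppose $J(\omega)<\infty$. There is a constant $C_\omega$ such that, if $M$ has tangent modulus $\omega$ and $d\ge C_\omega\epsilon^{-2}(n+\ln(G(M,1/4)/\delta))$, then with probability at least $1-\delta$ a random projection satisfies $\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\le\epsilon(1+L(\gamma))$ for all paths $\gamma$.*

ii) *Suppose $J(\omega)=\infty$. There is a constant $G_\omega$ such that, for every $d\ge3$, some connected surface $M$ in some $\mathbb R^D$ has tangent modulus $\omega$, has $G(M,1/4)\le G_\omega$, and has its transport reversed by a random projection with probability at least $1-\delta$. If $d\ge C\epsilon^{-2}\ln(2/\delta)$, with $C$ absolute, we can arrange that on the same event all Euclidean distances on $M$ are preserved within $1\pm\epsilon$.*

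So Hölder tangent spaces of exponent $\alpha$ give a guarantee exactly when $\alpha>1/2$. At the borderline, a modulus of order $r^{1/2}\ln^{-\beta}(e/r)$ gives one exactly when $\beta>1$.

Lastly, Theorem 1 cannot be deduced from the preservation of either curvature or distances.

**Theorem 4** *There is an absolute constant $G_0$ such that each of the following holds for some connected surface $M$ with $\tau=1$ and $G(M,1/4)\le G_0$.*

i) *Given $d\ge3$, $R>0$ and $\delta>0$: with probability at least $1-\delta$, the image of $M$ under a random projection into $\mathbb R^d$ has a point of Gauss curvature below $-R$.*

ii) *Given $\epsilon>0$: $M$ lies in $\mathbb R^4$, and some linear map preserves all Euclidean distances on $M$ within $1\pm\epsilon$ and reverses transport.*

## 3 Proofs

By scaling we take $\tau=1$, and we write $G=G(M,1/4)$. Set $A:=\Phi^{\mathsf T}\Phi$ and $E:=A-I$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on $\omega$, and so are absolute in Theorems 1, 2 and 4. We begin with three standard facts.

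**Lemma 5 (random projection of a fixed subspace – from (1) and Lemmas 5.2 and 5.4 of Vershynin [2010])** *Let $V$ be a subspace of dimension at most $m$, let $t>0$, and put $s=\sqrt{(m+t)/d}$. With probability at least $1-e^{-t}$, we have $|\langle Eu,v\rangle|\le C(s+s^2)\|u\|\|v\|$ for all $u,v\in V$.*

**Lemma 6 (small blocks of a random rotation – see Diaconis et al. [1992])** *Fix $d$ and $m$. As $D\to\infty$, $\sqrt D$ times the upper left $d\times m$ block of a uniformly random $D\times D$ orthogonal matrix converges in total variation to a standard Gaussian matrix.*

**Lemma 7 (refining a geodesic cover)** *If $M$ has tangent modulus $\omega$, then $G(M,r)\le G\cdot(1+1/r)^n$ for all $r>0$.*

**Proof:** Fix $p\in M$. If $D_G(p,q)\le1/2$, then $\|P_p-P_q\|\le1/2$, so $\|P_pv\|\ge\frac{\sqrt3}2\|v\|$ on $T_q$. Hence $q\mapsto P_p(q-p)$ is a local diffeomorphism on this geodesic ball, and every segment of length at most $1/4$ from $0\in T_p$ lifts into it. The lifts define a right inverse on the ball $U\subset T_p$ of radius $1/4$, which is $2$-Lipschitz into $(M,D_G)$. By uniqueness of lifts, its image contains every path of length at most $1/4$ from $p$. Now cover $U$ by $(1+1/r)^n$ balls of radius $r/2$ centered in $U$. ∎

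### 3.1 The upper bounds

Assume that $M$ has tangent modulus $\omega$ with $J(\omega)<\infty$. Put
$$\eta:=\sqrt{\frac{n+\ln(G/\delta)}d},\qquad\omega_j:=\omega(2^{-j}),\qquad w_k:=\sum_{j\ge k}\sqrt{j+1}\,\omega_j,\qquad S_k:=\sum_{m\ge0}2^mw_{k+m}^2 .$$
The hypothesis on $d$ lets us take $\eta$ below any fixed constant.

Finiteness of $J(\omega)$ says that the sequence $2^{j/2}\sqrt{j+1}\,\omega_j$ is square summable. The sequence $2^{k/2}w_k$ is its convolution with a geometric sequence, so it is square summable too. Consequently,
$$\sum_kw_k\le C,\qquad S_k\le C2^{-k}.\tag{2}$$

**Lemma 8 (random projection of differences of tangent spaces)** *With probability at least $1-\delta$, the following hold for all $k\ge0$, all $p\in M$, and all $x,y,z\in M$ with $D_G(x,y),D_G(z,y)\le2^{-k}$:*
$$\|P_pEP_p\|\le C\eta,\qquad\|P_pE(P_x-P_y)\|\le C\eta w_k,\qquad\|(P_z-P_y)E(P_x-P_y)\|\le C\eta w_k^2 .$$

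**Proof:** By Lemma 7, $M$ has a $2^{-j}$-cover $\mathcal N_j$ with at most $G2^{(j+1)n}$ points. Let $\mathcal V_j$ be the union of the spaces $T_a+T_b$ over $a,b\in\mathcal N_0\cup\dots\cup\mathcal N_j$.

*Effects of a random projection on the covers:* For each $j$, apply Lemma 5 to all sums of four tangent spaces at points of $\mathcal N_0\cup\dots\cup\mathcal N_j$. There are at most $(2G2^{(j+1)n})^4$ such sums, and we allow them a total failure probability of $\delta2^{-j-1}$. Write $\eta_j=\eta\sqrt{j+1}$. With probability at least $1-\delta$, for all $j$ and all unit $u,v\in\mathcal V_j$,
$$|\langle Eu,v\rangle|\le C(\eta_j+\eta_j^2).$$

We claim that, for unit $u\in\mathcal V_i$ and $v\in\mathcal V_j$,
$$|\langle Eu,v\rangle|\le C\eta\sqrt{(i+1)(j+1)}.\tag{3}$$
Say $i\le j$. If $\eta_j\le1$, the claim is immediate. Otherwise $\|\Phi u\|\le C(1+\eta_i)\le C\sqrt{i+1}$ and $\|\Phi v\|\le C\eta_j$, and we use $|\langle Eu,v\rangle|\le\|\Phi u\|\|\Phi v\|+1$.

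*Passing to arbitrary points:* Let $x_j$ be a nearest point of $\mathcal N_j$ to $x$. Then
$$P_x=P_{x_k}+\sum_{j>k}(P_{x_j}-P_{x_{j-1}}).$$
The $j$th summand has range in $\mathcal V_j$. Its norm is at most $3\omega_j$, since $D_G(x_j,x_{j-1})\le3\cdot2^{-j}$. Similarly, if $D_G(x,y)\le2^{-k}$, then $P_{x_k}-P_{y_k}$ has range in $\mathcal V_k$ and norm at most $3\omega_k$.

Give a term with range in $\mathcal V_j$ the weight $\sqrt{j+1}$ times its norm. We have written $P_p$ as a sum of total weight at most $1+3w_1\le C$, and $P_x-P_y$ as a sum of total weight at most $6w_k$. Applying (3) term by term proves all three bounds. ∎

**Lemma 9** *Suppose that the conclusions of Lemma 8 hold and $\eta\le c$. Then $\Phi$ is injective on all tangent spaces, and $\|\widetilde\Gamma_\gamma\|\le2$ for all $\gamma$. Moreover, there is $k_0$, depending only on $\omega$, such that for $k\ge k_0$ and $L(\gamma)\le2^{-k}$,*
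$$\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\le C\eta(w_k+S_k).$$
*If $\gamma$ is closed, the bound improves to $C\eta S_k$.*

**Proof:** We approximate each transport by orthogonal projection from one tangent space onto the next. We compare these one-step maps, and then compare the errors made by splitting one step into two. Summing over all scales will give the lemma.

*Comparing one step:* Let $A_y:T_y\to T_y$ be the restriction of $P_yA$. By Lemma 8, $\|A_y-I\|\le C\eta\le1/2$. So $\Phi$ is injective on $T_y$, and $\|A_y^{-1}-I\|\le C\eta$. Also, any map between tangent spaces that does not increase the projected norm $\|\Phi\,\cdot\,\|$ has norm at most $2$. This applies in particular to $\widetilde\Gamma_\gamma$.

Define two maps from $T_x$ to $T_y$:
$$\Pi_{yx}:=P_y,\qquad\widetilde\Pi_{yx}:=A_y^{-1}P_yA .$$
Observe that $\Phi\widetilde\Pi_{yx}v$ is the orthogonal projection of $\Phi v$ onto $\Phi T_y$. Hence any composition of the maps $\widetilde\Pi$ has norm at most $2$, and any composition of the maps $\Pi$ has norm at most $1$.

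Put $Q_y=I-P_y$ and $F=A_y^{-1}P_yEQ_y$. On $T_x$ we have $\widetilde\Pi_{yx}-\Pi_{yx}=F$ and $Q_y=P_x-P_y$. So Lemma 8 gives
$$\|\widetilde\Pi_{yx}-\Pi_{yx}\|\le C\eta w_k\qquad\text{if }D_G(x,y)\le2^{-k}.\tag{4}$$

*Comparing the errors of splitting a step:* Let $D_G(x,y),D_G(z,y)\le2^{-k}$, and define
$$\Delta:=\Pi_{zx}-\Pi_{zy}\Pi_{yx},\qquad\widetilde\Delta:=\widetilde\Pi_{zx}-\widetilde\Pi_{zy}\widetilde\Pi_{yx}.$$
All identities below are on $T_x$. Since $P_zQ_y=P_z(P_z-P_y)$, we have $\Delta=P_zQ_y=P_z(P_z-P_y)(P_x-P_y)$.

Next, $A_z\widetilde\Delta=P_zA(Q_y-F)$. By the definition of $F$, we have $P_yA(Q_y-F)=0$, so we may insert $Q_y$ after $P_z$. Using $Q_yF=0$, we get
$$A_z\widetilde\Delta=\Delta+P_zQ_yEQ_y-(P_zQ_yEP_y)\,A_y^{-1}\,(P_yEQ_y).$$
By Lemma 8, the last two terms have norms at most $C\eta w_k^2$ and $C\eta^2w_k^2$. Therefore
$$\|\Delta\|\le w_k^2,\qquad\|\widetilde\Delta-\Delta\|\le C\eta w_k^2.\tag{5}$$

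*A residual associated with each piece of a path:* Bisect $\gamma$ repeatedly by arc length, so that level $m$ has $2^m$ pieces. For a piece $\sigma$, let $\Pi_\sigma$ be the one-step map between its endpoints, and let $\Delta_\sigma$ be the error of splitting it at its midpoint. Define the residual $\rho_\sigma:=\Gamma_\sigma-\Pi_\sigma$. If $\sigma_1$ and $\sigma_2$ are the first and second halves of $\sigma$, then
$$\rho_\sigma=\Gamma_{\sigma_2}\rho_{\sigma_1}+\rho_{\sigma_2}\Pi_{\sigma_1}-\Delta_\sigma .$$
Iterating this identity gives
$$\rho_\gamma=-\sum_{m\ge0}\ \sum_{\sigma\text{ at level }m}\Gamma_{\sigma^+}\,\Delta_\sigma\,\Lambda_\sigma .\tag{6}$$
Here $\sigma^+$ is the part of $\gamma$ after $\sigma$. The map $\Lambda_\sigma$ is a composition of one-step maps along the part before $\sigma$, with at most one step from each of the levels $1,\dots,m$.

To justify the infinite iteration, note that a parallel field along a path of length $a$ satisfies
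$$V(a)-P(a)V(0)=\int_0^a(P(a)-P(t))\dot V(t)\,dt=O(a^2),$$
by smoothness of $M$. So the remainder after $m$ levels is $O(2^{-m})$. The same argument on the smooth immersed manifold $\Phi(M)$ proves (6) with a tilde on every term.

*Summing over scales:* Let $\alpha_k$ and $\beta_k$ be the suprema of $\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|$ and $\|\widetilde\rho_\gamma-\rho_\gamma\|$ over paths of length at most $2^{-k}$. Note that $\alpha_k\le3$.

By (4), (2) and telescoping, $\|\widetilde\Lambda_\sigma-\Lambda_\sigma\|\le C\eta\sum_jw_j\le C\eta$. Subtract the two versions of (6), using
$$\widetilde\Gamma\widetilde\Delta\widetilde\Lambda-\Gamma\Delta\Lambda=\widetilde\Gamma(\widetilde\Delta-\Delta)\widetilde\Lambda+(\widetilde\Gamma-\Gamma)\Delta\widetilde\Lambda+\Gamma\Delta(\widetilde\Lambda-\Lambda).$$
By (5), a piece at level $m$ contributes at most $C(\eta+\alpha_k)w_{k+m}^2$. Together with (4), this gives
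$$\beta_k\le C_1(\eta+\alpha_k)S_k,\qquad\alpha_k\le C\eta w_k+\beta_k .$$
By (2), we can choose $k_0$ so that $C_1S_k\le1/2$ for $k\ge k_0$. For such $k$ we get $\alpha_k\le C\eta(w_k+S_k)\le C\eta$, and hence $\beta_k\le C\eta S_k$.

For a closed path, both one-step maps are the identity. So $\widetilde\Gamma_\gamma-\Gamma_\gamma=\widetilde\rho_\gamma-\rho_\gamma$, which has norm at most $\beta_k$. ∎

**Proof of Theorems 3(i) and 1:** The first bound of Lemma 8 controls the lengths of tangent vectors. Cut an arbitrary path into at most $1+2^{k_0}L(\gamma)$ pieces of length at most $2^{-k_0}$. Every partial transport has norm at most $2$, so Lemma 9 and telescoping give
$$\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\le C\eta(1+L(\gamma)).\tag{7}$$
This proves Theorem 3(i).

Now let $\omega(r)=r$. Then $w_k\le C2^{-k}\sqrt{k+1}$ and $S_k\le C4^{-k}(k+1)$. Parts (i) and (ii) of Theorem 1 follow from Lemma 9 when $\ell\le2^{-k_0}$, and from (7) otherwise.

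For part (iii), let $\|v\|\le1$ and $\sigma(t)=\widetilde{\exp}_p(tv)$ for $0\le t\le1$. Write $\Gamma_t$ and $\widetilde\Gamma_t$ for the transports along $\sigma|_{[0,t]}$. Then $\dot\sigma(t)=\widetilde\Gamma_tv$, so $L(\sigma)\le2$. By (7), the vector $u(t):=\Gamma_t^{-1}\dot\sigma(t)$ satisfies $\|u(t)-v\|\le C\eta\|v\|$.

For $0\le s\le1$, put $u_s=v+s(u-v)$, so that $\|u_s\|\le2$. Let $\sigma_s$ be the curve from $p$ with velocity $U_s(t)u_s(t)$, where $U_s(t)$ is the transport in $M$ along $\sigma_s|_{[0,t]}$. This is an ODE on the compact frame bundle, so the solution exists and is smooth in $s$. We have $\sigma_0(1)=\exp_pv$ and $\sigma_1=\sigma$.

The quantities $Y=U_s^{-1}\partial_s\sigma_s$ and $\Omega=U_s^{-1}\nabla_sU_s$ vanish at $t=0$ and satisfy
$$\partial_tY=(u-v)+\Omega u_s,\qquad\partial_t\Omega=U_s^{-1}\,\mathrm{Rm}(\partial_t\sigma_s,\partial_s\sigma_s)\,U_s .$$
By the Gauss equation, the curvature tensor $\mathrm{Rm}$ of $M$ has norm at most $2$, so $\|\partial_t\Omega\|\le4\|Y\|$. Gronwall's inequality gives $\|Y\|\le C\eta\|v\|$. The path $s\mapsto\sigma_s(1)$ therefore has length at most $C\eta\|v\|$. ∎

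### 3.2 The lower bound on the dimension

**Proof of Theorem 2:** By averaging, it suffices to fix $\Phi\ne0$ and rotate $M$ at random. Write $\Phi=\Phi_0W$, where $\Phi_0$ is $d\times d$ and $W$ has orthonormal rows. Rescaling $\Phi$ does not change $\widetilde\Gamma$. By Lemma 6, it is therefore enough to prove the claim with probability $4/5$ for the map $\Phi_0Z$, where $Z$ is a standard Gaussian $d\times N(n+1)$ matrix.

*Some sphere becomes an eccentric ellipsoid:* Let $\Sigma=\Phi_0^{\mathsf T}\Phi_0$, and let $z_0,\dots,z_n$ be the columns of $Z$ belonging to one sphere. On its subspace, $A$ has entries $z_a^{\mathsf T}\Sigma z_b$. Let $\lambda_+$ and $\lambda_-$ be the extreme eigenvalues of this block.

The off-diagonal part of the first column has norm $\chi\|\Sigma z_0\|$, where $\chi^2$ is chi-squared with $n$ degrees of freedom and independent of $z_0$. This norm is at most $\lambda_+-\lambda_-$. Also, $\lambda_-\le z_0^{\mathsf T}\Sigma z_0\le\|z_0\|\|\Sigma z_0\|$. If $\lambda_-=0$, a tangent vector is annihilated and we are done. Otherwise,
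$$\lambda_+/\lambda_-\ge1+\chi/\|z_0\| .$$

Choose the sphere with the largest $\chi$. With probability at least $9/10$ it has $\chi^2\ge c(n+\ln N)$. By independence and Markov's inequality, with probability at least $9/10$ it has $\|z_0\|^2\le10d$. Since $n+\ln G\le5(n+\ln N)$, we obtain
$$\lambda_+/\lambda_-\ge1+c\sqrt{(n+\ln G)/d}.\tag{8}$$

*Computing the holonomy:* Choose orthonormal bases in which the map on this subspace is a positive diagonal matrix $H$, with first two entries $\sqrt{\lambda_+}$ and $\sqrt{\lambda_-}$. Let $\gamma_\alpha$ be the loop of length $2\pi$ that follows a half great circle from $e_3$ to $-e_3$ through $e_1$, and returns along the one through $(\cos\alpha)e_1+(\sin\alpha)e_2$. Transport around $\gamma_\alpha$ rotates the plane of $e_1,e_2$ by $2\alpha$.

Transport depends only on the curve of tangent spaces, and the ellipsoid has normal $H^{-1}x$ at $Hx$. So transport on the ellipsoid around $H(\gamma_{\pi/4})$ equals transport on the sphere around $\gamma_\alpha$, where $\tan\alpha=\sqrt{\lambda_+/\lambda_-}$. Put $\beta=2\alpha-\pi/2\in(0,\pi/2)$. By (8), $\beta\ge c\min\{1,\sqrt{(n+\ln G)/d}\}$.

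Let $m$ be the largest odd integer not exceeding $\min\{\ell/(2\pi),\pi/(2\beta)\}$, and let $\gamma$ traverse $\gamma_{\pi/4}$ exactly $m$ times. Both $\Gamma_\gamma$ and $\widetilde\Gamma_\gamma$ preserve the plane of $e_1,e_2$. Their traces on it are $0$ and $2\cos(m\pi/2+m\beta)$. Hence
$$\|\widetilde\Gamma_\gamma-\Gamma_\gamma\|\ge\sin(m\beta)\ge c\min\{1,\ell\beta\}.\qquad∎$$

### 3.3 The counterexamples

Theorems 3(ii) and 4 use a single family of surfaces. We first compute how small, fast oscillations of a plane turn a parallel vector.

**Lemma 10 (transport along an oscillating plane)** *Let $X$ be a matrix with two columns and singular values in $[1/\mu,\mu]$. Let $Q$ be the projector onto the orthogonal complement of its range, and let $a=\sqrt{\det X^{\mathsf T}X}$. Given finitely many vectors $b_j$ with $\sum\|b_j\|\le1/(2\mu)$, put*
$$\xi(x)=\Big(\sum_jb_j\cos4^jx,\ \sum_jb_j\sin4^jx\Big),\qquad0\le x\le2\pi .$$
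*Then a parallel vector along the planes $\operatorname{range}(X+\xi(x))$ turns, relative to the first column, through a total angle*
$$\frac\pi a\sum_j4^j\|Qb_j\|^2+O\Big(\sum_j\|b_j\|\cdot\sum_j4^j\|b_j\|^2\Big).$$
*The implied constant depends only on $\mu$.*

**Proof:** On the set of rank-two matrices, let $(u_1,u_2)$ be the Gram–Schmidt frame, and let $\theta=\langle\mathrm du_1,u_2\rangle$. The angle of a parallel vector changes by $-\int\theta$.

Write $X=(u_1,u_2)K$, where $K$ is triangular with determinant $a$. In a direction $U=(U_1,U_2)$, the normal part of the derivative of the frame is $QUK^{-1}$. The tangential parts of $\mathrm du_1$ and $\mathrm du_2$ are orthogonal to each other. It follows that
$$\mathrm d\theta_X(U,W)=a^{-1}\big(\langle QW_1,QU_2\rangle-\langle QU_1,QW_2\rangle\big).$$

Extend $\xi$ to the unit disc as the real and imaginary parts of $g(z)=\sum b_jz^{4^j}$. By the Cauchy–Riemann equations, the constant form $\mathrm d\theta_X$ pulls back to $-a^{-1}\|Qg'(z)\|^2$ times the area form. Its integral is $-\pi a^{-1}\sum4^j\|Qb_j\|^2$.

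The extension stays within $\sum\|b_j\|$ of $X$, and on that ball $\mathrm d\theta$ is Lipschitz with a constant depending only on $\mu$. Since $\int\|g'\|^2=\pi\sum4^j\|b_j\|^2$, Stokes' theorem completes the proof. ∎

The next lemma chooses the amplitudes of the oscillations. Put $s_i:=2^i\omega(4^{-i})$.

**Lemma 11 (choosing amplitudes)** *Suppose $J(\omega)=\infty$. For all $K\ge1$ and $H,c_1>0$, there is a finitely supported sequence $t_j\ge0$, vanishing for $j<K$, such that $\sum_jjt_j^2=H$ and*
$$\sum_j2^{-|i-j|}t_j\le c_1s_i\qquad\text{for all }i\ge0.\tag{9}$$

**Proof:** Concavity and monotonicity of $\omega$ give $s_i\ge2^{-|i-j|}s_j$, and $J(\omega)=\infty$ gives $\sum js_j^2=\infty$. Fix $K^*>K$. Call $j\in[K,K^*]$ a *peak* if $s_j\ge2^{-|i-j|/2}s_i$ for all $i\in[K,K^*]$.

For each $i$ in this range, an index $j$ in the range that maximizes $2^{-|i-j|/2}s_j$ is a peak, and it satisfies $s_i\le2^{-|i-j|/2}s_j$. Hence
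$$\sum_{i=K}^{K^*}is_i^2\le C\sum_{j\text{ peak}}js_j^2,$$
so the right side tends to infinity with $K^*$.

Next fix $i\ge0$, and let $j_+$ be the first peak with $j_+\ge i$, if there is one. Later peaks satisfy $s_j\le2^{(j-j_+)/2}s_{j_+}$. Therefore
$$\sum_{j\ge i,\ j\text{ peak}}2^{-(j-i)}s_j\le C2^{-(j_+-i)}s_{j_+}\le Cs_i .$$
The peaks below $i$ are handled in the same way.

Take $t_j=\kappa s_j$ at peaks and $t_j=0$ elsewhere, with $\kappa$ chosen so that $\sum jt_j^2=H$. Then $\kappa\to0$ as $K^*\to\infty$, so (9) holds for large $K^*$. ∎

**Proof of Theorems 3(ii) and 4:** By Lemma 6, we may take $\Phi$ to be Gaussian, at a cost of $\delta/3$ in probability, by padding the surface with zero coordinates.

*Constructing the surface:* Fix a smooth connected closed surface $M_0\subset\mathbb R^3$ containing the square $[-10,10]^2\times\{0\}$. Dilate it until its second fundamental form is bounded by $\omega(1)$. By concavity, it then has tangent modulus $\omega$.

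Build a binary tree of intervals with root $[0,1]$, in which the children of an interval are its first and last quarters. At level $j$ there are $2^j$ intervals $I=[y_I,y_I+4^{-j}]$, with gaps of at least $2\cdot4^{-j}$ between them. To the intervals at levels $1,\dots,K^*$, assign orthonormal vectors $e_I\perp\mathbb R^3$. For $I$ at level $j$, define the unit vector
$$v_I:=j^{-1/2}\sum_{I'\supseteq I}e_{I'},$$
where the sum runs over levels $1,\dots,j$.

Fix a smooth $h$ supported in $(-1/2,3/2)$ with $h(s)=e^s$ on $[0,1]$. Fix also a smooth $\zeta$ supported in $(-1,8)$ and equal to $1$ near $[0,2\pi]$. For amplitudes $t_j$ supported in $[K,K^*]$ and satisfying (9), define on the square
$$f(x,y):=\zeta(x)\sum_jt_j8^{-j}\sin(4^jx)\sum_{I\text{ at level }j}h\big(4^j(y-y_I)\big)\,v_I .$$
Extend $f$ by zero to $M_0$, and let $M=\{p+f(p):p\in M_0\}$.

The terms at a given level have disjoint supports. So level $j$ has gradient at most $Ct_j2^{-j}$ and Hessian at most $Ct_j2^j$. If $p,q$ lie in the square and $4^{-i-1}<\|p-q\|\le4^{-i}$, then (9) gives
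$$\|\nabla f(p)-\nabla f(q)\|\le C2^{-i}\sum_j2^{-|i-j|}t_j\le Cc_1\,\omega(\|p-q\|).$$
Likewise, $\|\nabla f\|\le Cc_1$.

The projector onto the graph of a linear map is a Lipschitz function of that map, and distances in $M$ are at least the corresponding distances in $M_0$. For a small constant $c_1$, it follows that $M$ has tangent modulus $\omega$ and $\|\nabla f\|\le1/4$. In particular, $G(M,1/4)$ is bounded in terms of $\omega$ alone.

*Finding a branch that the projection stretches:* Choose $\mu=\mu(d,\delta)$ so that, with probability at least $1-\delta/3$, the singular values of $\Phi|_{\mathbb R^3}$ lie in $[1/\mu,\mu]$. Condition on this restriction. Let $X=(\Phi e_1,\Phi e_2)$, and define $Q$ and $a\le\mu^2$ as in Lemma 10. Since $d\ge3$, there is a unit vector $\nu$ orthogonal to the range of $X$.

The variables $\sqrt d\,\langle\nu,\Phi e_I\rangle$ are independent standard normals. Descend the tree, always taking the child with the larger value, to obtain a branch $I_1\supset I_2\supset\cdots$. The chosen values are independent and identically distributed, with mean $1/\sqrt\pi>1/2$.

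By the strong law of large numbers, the first $j$ of them sum to at least $j/2$ for all $j\in[K,K^*]$, with probability tending to one as $K\to\infty$, uniformly in $K^*$. Gaussian concentration gives $\mathbf P[\|\Phi v_I\|>3\sqrt j]\le e^{-2j}$ at level $j$. Thus, for large $K$, with probability at least $1-\delta/3$,
$$\|Q\Phi v_{I_j}\|^2\ge\frac j{4d},\qquad\|\Phi v_I\|\le3\sqrt j\tag{10}$$
for all $j\in[K,K^*]$ and all $I$ at level $j$.

*Reversing transport:* Suppose $J(\omega)=\infty$, and take $t_j$ from Lemma 11 with $H=16d\mu^2$. Below, $o(1)$ refers to $K\to\infty$.

Since $t_j\sqrt j\le\sqrt H$, (10) shows that both $f$ and $\Phi f$ have Lipschitz constant $o(1)$ on $M_0$, with respect to Euclidean distance. So $\Phi$ is bi-Lipschitz on $M$, with constants within $o(1)$ of the extreme singular values of $\Phi|_{\mathbb R^3}$. In particular, it is injective on tangent spaces. If $d\ge C\epsilon^{-2}\ln(2/\delta)$, Lemma 5 lets us take $\mu=1+\epsilon/2$, and all Euclidean distances on $M$ are then preserved within $1\pm\epsilon$.

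Fix $y\in I_{K^*}$, and consider the path above the segment $[0,2\pi]\times\{y\}$. Its length is at most $7$. Along it, $(\partial_xf,\partial_yf)$ has the form in Lemma 10, with
$$b_j=\kappa_jt_j2^{-j}v_{I_j},\qquad\kappa_j=e^{4^j(y-y_{I_j})}\in[1,e].$$
Applied in $M$, the lemma gives a turning angle $O(\sum t_j^2)=O(H/K)=o(1)$. Applied in $\Phi(M)$ together with (10), it gives a turning angle of at least
$$\frac\pi{\mu^2}\sum_j\frac{jt_j^2}{4d}-o(1)=4\pi-o(1).$$

Take the two parallel fields with a common initial vector along the $x$-direction. The Gram–Schmidt frames of the two metrics are related by a triangular matrix with positive diagonal, and such a matrix never reverses a vector. Measuring the angle of the second field in the original metric therefore changes it by less than $\pi$.

The continuous angle between the two fields thus starts at $0$ and ends above $\pi$. At some point it equals $\pi$, and the subpath ending there reverses transport. This proves Theorem 3(ii).

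*Curvature of the image:* Now let $\omega(r)=r$, and use the single level $K=K^*$ with $t_K=c_12^{-K}$. This satisfies (9), so $M$ has $\tau=1$. By (10), $\|\nabla\Phi f\|=o(1)$ again.

Above the interior of $[0,2\pi]\times I_K$, the function $f$ is $v_{I_K}$ times a scalar function whose Hessian determinant is at most $-c_1^2$. By the Gauss equation and (10), the Gauss curvature of the image there is at most
$$-(1-o(1))\,c_1^2\,\frac{\|Q\Phi v_{I_K}\|^2}{a^2}\le-(1-o(1))\frac{c_1^2K}{4d\mu^4}.$$
This tends to $-\infty$, proving Theorem 4(i).

*A near-isometry that reverses transport:* In the single-level surface, replace every $v_I$ by $e_4$, and let $\Phi=\operatorname{diag}(1,1,1,3^K)$. The bounds on $\tau$ and $G$ are unchanged. The Lipschitz constants of $f$ and $\Phi f$ are $O((3/4)^K)$, so Euclidean distances are preserved within $1\pm o(1)$.

By Lemma 10, the turning angle along the path above is $O(4^{-K})$ in $M$ and at least $c(9/4)^K$ in $\Phi(M)$. The same continuity argument shows that transport is reversed for large $K$. This proves Theorem 4(ii). ∎

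## References

R. Baraniuk and M. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 2009.

Yu. Borisov. The parallel translation on a smooth surface I. *Vestnik Leningrad Univ.*, 1958.

K. Clarkson. Tighter bounds for random projections of manifolds. *Symposium on Computational Geometry*, 2008.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

C. De Lellis and D. Inauen. $C^{1,\alpha}$ isometric embeddings of polar caps. *Advances in Mathematics*, 2020.

P. Diaconis, M. Eaton, and S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 1992.

S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Foundations of Computational Mathematics*, 2016.

A. Eftekhari and M. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Applied and Computational Harmonic Analysis*, 2015.

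A. Eftekhari and M. Wakin. What happens to a manifold under a bi-Lipschitz map? *Discrete & Computational Geometry*, 2017.

D. Feyel, A. de La Pradelle, and G. Mokobodzki. A non-commutative sewing lemma. *Electronic Communications in Probability*, 2008.

H. Huang and A. Stump. Stability of parallel transport convolution under Riemannian metric perturbations. arXiv:2611.23543, 2026.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954.

A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Communications on Pure and Applied Mathematics*, 2012.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

N. Verma. A note on random projections for preserving paths on a manifold. *UC San Diego Tech. Report*, 2011.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.
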